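# A One-Derivative Proof of the Rejection Theorem for ExCeeD

Claude

*Autonomous unpublished manuscript*

## Abstract

An unsupervised anomaly detector can abstain whenever the ExCeeD stability of its prediction falls below a constant. Perini and Davis justify this rule with a theorem that ties low stability to a short interval of score ranks. Their proof applies Hoeffding's inequality twice, solves two quadratic inequalities, and tests four solution branches against side constraints. In this paper, we replace these steps with one inequality for the logarithmic derivative of a binomial term. The proof is self-contained and yields more: it gives both the stated implication and its converse, and it needs only $T\ge1$ instead of $T\ge4$ for the tolerance parameter. Moreover, it recovers the original explicit upper bound on the rejected ranks and corrects the lower one.

## 1 Introduction

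Anomaly detectors are usually trained without labels, so a user has little evidence about which predictions to trust. A reject option lets the detector pass its doubtful cases to a person. However, the usual ways of choosing a rejection threshold need labels too.

Perini and Davis [1] avoid this problem by rejecting an example when its ExCeeD confidence [2] is at most $1-2e^{-T}$. Their main result [1, Theorem 3.1] states that, for $T\ge4$, there is an interval $[t_1,t_2]$ such that every score whose normalized rank lies in it is rejected.

Taken literally, that statement is satisfied by an empty interval, so a proof at full strength must establish more. The argument in [1] is aimed at the converse: ranks outside an explicit interval of length $O(\sqrt{T/n})$ have high confidence, where $n$ is the training set size. This converse is what their bound on the rejection rate uses. We therefore prove both directions for one nondegenerate interval, together with explicit bounds on its endpoints.

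We make three contributions. First, we derive this full statement from a single derivative, without citing a concentration inequality. Second, we check that the interval has the properties required in [1] and gives their bound on the rejection rate. Third, we show with a small example that the endpoints printed in [1] cannot be kept as they stand.

## 2 Preliminaries and notation

We recall the setting of [1] and keep its symbols where possible.

**Anomaly Detection.** A detector assigns scores $s_1,\dots,s_n$ to the training examples. Given a contamination factor $\gamma\in(0,1]$, the decision threshold $\lambda$ is placed so that $n\gamma$ of these scores are at least $\lambda$. The *training frequency* of a score $s$ is $\psi_n=|\{i:s_i\le s\}|/n$.

**ExCeeD's metric.** Let $k=n(1-\gamma)\in\{0,\dots,n-1\}$, and write

$$
b_i(p)=\binom ni p^i(1-p)^{n-i},\qquad G(p)=\sum_{i=k+1}^n b_i(p),\qquad p_t=\frac{1+nt}{n+2},\qquad g(t)=G(p_t). \tag{1}
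$$

ExCeeD estimates the probability that $s$ is labeled anomalous by $g(\psi_n)$. The confidence is $\mathscr M_s=|2g(\psi_n)-1|$.

**Learning to Reject.** The score $s$ is rejected when $\mathscr M_s\le 1-2e^{-T}$. By definition,

$$
\mathscr M_s\le 1-2e^{-T}\iff e^{-T}\le g(\psi_n)\le 1-e^{-T}. \tag{2}
$$

*Convention.* As in [1], the sum in (1) presupposes that $n\gamma$ is an integer. If $n\gamma$ has to be rounded, $\gamma$ denotes the resulting proportion. For $\gamma=0$ the sum is empty and nothing is rejected, so the statement of [1] holds with the empty interval $t_1=1$, $t_2=0$.

## 3 Methodology

The problem is the following.

***Given:*** a sample size $n$, a contamination factor $\gamma$, and a tolerance parameter $T$;

***Do:*** show that the rejected training frequencies form an interval, and locate it.

The idea is to differentiate the terms of $G$ one at a time. The sign of the derivative shows that the rejected set is an interval, and its size shows that the interval is short (Sec. 3.1). The bound on the rejection rate then follows as in [1] (Sec. 3.2).

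### 3.1 Finding the Rejection Interval through One Derivative

**Theorem 3.1 (Rejection interval of ExCeeD).** *For $T\ge1$, there exist $t_1<t_2$ in $[0,1]$, depending only on $n,\gamma,T$, such that every score $s$ satisfies*

$$
\psi_n\in[t_1,t_2]\iff \mathscr M_s\le 1-2e^{-T}. \tag{3}
$$

*Moreover, with $A=\frac{(n+2)(1-\gamma)-1}{n}$ and $B=\frac{T(n+2)^2}{2n^3}$,*

$$
A+\frac{n+2}{n^2}-\sqrt B\;\le\;t_1<t_2\;\le\;A+\sqrt B. \tag{4}
$$

*Proof.* Let $a=(k+1)/n$. For $i\ge k+1$ and $0<p<a$, the bound $p(1-p)\le\frac14$ gives

$$
\frac{d}{dp}\ln b_i(p)=\frac{i-np}{p(1-p)}\;\ge\;4n(a-p)>0. \tag{5}
$$

Integrating from $p$ to $a$ yields $b_i(p)\le e^{-2n(a-p)^2}b_i(a)$. Summing over $i\ge k+1$ and using $G(a)\le1$ gives the first line below. The second line is the same statement for the terms $i\le k$, by the symmetry $b_i(p)=b_{n-i}(1-p)$:

$$
\begin{aligned}
&\text{on }(0,a]: && G\text{ strictly increases and } G(p)\le e^{-2n(a-p)^2},\\
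&\text{on }[k/n,1): && 1-G\text{ strictly decreases and } 1-G(p)\le e^{-2n(p-k/n)^2}.
\end{aligned} \tag{6}
$$

The two ranges overlap and cover $(0,1)$, so the continuous function $g$ is strictly increasing. Keeping only the term $b_n$ in $g(1)$ and the term $b_0$ in $1-g(0)$ shows that both are at least $\left(\frac{n+1}{n+2}\right)^n>e^{-1}\ge e^{-T}$. Hence $g^{-1}([e^{-T},1-e^{-T}])$ is an interval $[t_1,t_2]\subseteq[0,1]$ of positive length, and (2) becomes (3).

For $t$ in this interval, both $G(p_t)$ and $1-G(p_t)$ are at least $e^{-T}$. Thus (6) forces

$$
\frac1n-\sqrt{\frac T{2n}}\;\le\;p_t-\frac kn\;\le\;\sqrt{\frac T{2n}}.
$$

Since $p_t-\frac kn=\frac{n}{n+2}(t-A)$, this is (4). $\square$

*Remark.* The forward implication in (3), for $T\ge4$, is the statement of [1, Theorem 3.1]. The upper bound in (4) is exactly the endpoint $A_2+\sqrt{B_2}$ from part (b) of its proof. The lower bound is the smaller root of the quadratic set up in part (a). The root printed there is different, and Sec. 5 shows that it is not a valid bound.

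The theorem is now proved. We next verify the five properties of [1, Corollary 3.2] for this interval. Let $s_{(1)}\le\dots\le s_{(n)}$ be the sorted training scores, with $s_{(0)}=-\infty$ and $s_{(n+1)}=+\infty$.

**Corollary 3.2.** *Let $T\ge2$. Take limits with $T$ and $\gamma\in(0,1)$ fixed, and assume in P4 and P5 that the training scores are distinct. Then:*

- **P1.** *$t_1,t_2\to1-\gamma$ as $n\to\infty$;*
- **P2.** *$t_1$ is nonincreasing and $t_2$ is nondecreasing in $T$;*
- **P3.** *$t_1\le1-\gamma<1-\gamma+\frac1n\le t_2$;*
- **P4.** *the score $s^*=s_{(k)}$ has $\psi_n=1-\gamma\in[t_1,t_2]$, and $\mathscr M_{s^*}\to0$ as $n\to\infty$;*
- **P5.** *$\psi_n\in[t_1,t_2]$ if and only if $s\in[\lambda-u_1,\lambda+u_2)$, where $u_1,u_2\in(0,\infty]$ depend on the training scores.*

*Proof.* P1 follows from (4). P2 holds because $[e^{-T},1-e^{-T}]$ grows with $T$. P3 follows from Theorem A.1 in the Supplement.

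For P4, $g(k/n)$ is the probability that a binomial variable exceeds $k$. Its mean $n(k+1)/(n+2)$ is within $1$ of $k$, and its variance tends to infinity. The central limit theorem therefore gives $g(k/n)\to\frac12$.

For P5, let $i=\lceil nt_1\rceil$ and $j=\lfloor nt_2\rfloor$. Then $\psi_n\in[t_1,t_2]$ exactly when $s_{(i)}\le s<s_{(j+1)}$. By P3, $i\le k$ and $j\ge k+1$, so

$$
s_{(i)}\le s_{(k)}<\lambda\le s_{(k+1)}<s_{(j+1)}.
$$

Take $u_1=\lambda-s_{(i)}$ and $u_2=s_{(j+1)}-\lambda$. $\square$

The interval in P5 is written as closed in [1]. It has to be open on the right because $\psi_n$ is a right-continuous step function of $s$.

### 3.2 Bounding the Rejection Rate

The reverse implication in (3) is the one needed in [1, Theorem 3.6]. We repeat that argument with our endpoints. Let $\mathcal R$ be the probability that a test score is rejected, conditional on the training scores.

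**Theorem 3.3 (Explicit bound on the rejection rate).** *Suppose that the training and test scores are independent, with a common continuous distribution function $F$. For $T\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$
\mathcal R\le\frac{n+2}{n}\left(\sqrt{\frac{2T}{n}}-\frac1n\right)+2\sqrt{\frac{\ln(2/\delta)}{2n}}.
$$

*Proof.* Let $\eta=\sqrt{\ln(2/\delta)/(2n)}$. The Dvoretzky–Kiefer–Wolfowitz inequality with Massart's constant [3] states that

$$
\mathbb P\Big(\sup_s|\psi_n(s)-F(s)|>\eta\Big)\le2e^{-2n\eta^2}=\delta.
$$

Outside this event, (3) shows that a rejected test score $S$ has $F(S)\in[t_1-\eta,t_2+\eta]$. Since $F(S)$ is uniform on $[0,1]$, we get $\mathcal R\le t_2-t_1+2\eta$. Now apply (4). $\square$

## 4 Related work

We know of no proof of the rejection theorem other than the one in [1]. Our argument draws on **three** lines of work.

**1) Analyses of ExCeeD.** Perini, Vercruyssen and Davis [2] introduced the metric and studied its large-sample behavior. The finite-sample theorem, the plan of bounding two binomial tails, and properties P1–P5 are due to Perini and Davis [1]. They also describe the rejected set through $g^{-1}$ when estimating the rejection rate [1, Theorem 3.5], taking the monotonicity of $g$ as known. We use that description to define $t_1,t_2$, and we obtain monotonicity and both tails from (5).

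**2) Upper bounds on binomial tails.** The tail estimates in (6) are classical results of Okamoto [4] and Hoeffding [5]. Comparing $b_i(p)$ with $b_i(a)$ is a change of measure, as in Chen's likelihood ratio method [6] and the encoding proof in Mulzer's survey [7, Sec. 3.4]. Using $p(1-p)\le\frac14$ inside a derivative is the standard step in proving Pinsker's inequality. The closest computation to (5) that we know is by Henzi and Dümbgen [8, Sec. 4], who compare the logarithmic derivatives of a beta density and a Gaussian density. We claim no new tail inequality. Our contribution is to reduce the whole rejection theorem to this one computation.

**3) Lower bounds near the mean.** A log-concave distribution has mass at least $1/e$ on each side of its mean. This is the functional form of Grünbaum's inequality; see Lovász and Vempala [9]. Our proof of P3 reproduces the well-known Jensen argument for this bound and adds a rescaling step. Theorem 3.1 does not depend on it.

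## 5 A Numerical Example

The proof in [1] prints the endpoints $\tilde t_1=A_1-\sqrt{B_1}$ and $\tilde t_2=A+\sqrt B$, where

$$
A_1=\frac{2+n(n+1)(1-\gamma)}{n^2},\qquad B_1=\frac{2n\left(-3\gamma^2-2n(1-\gamma)^2+4\gamma-3\right)+T(n+2)^2-8}{2n^3}.
$$

We ask two questions about them:

- **Q1.** Is every training frequency in $[\tilde t_1,\tilde t_2]$ rejected?
- **Q2.** Is every rejected training frequency at least $\tilde t_1$?

Take $n=100$, $\gamma=0.04$ and $T=4$. Then $A_1=0.9698$ and $B_1=0.00208752$, so $\tilde t_1\approx0.924$, while $\tilde t_2\approx1.113$. By (2), rejection means that $g(\psi_n)$ lies between $e^{-4}\approx0.0183$ and $1-e^{-4}\approx0.9817$.

**Q1: No.** The frequency $\psi_n=1$ lies in $[\tilde t_1,\tilde t_2]$. It is accepted, because

$$
g(1)=\left(\frac{101}{102}\right)^{100}\sum_{j=0}^3\binom{100}{j}101^{-j}\approx0.9828.
$$

**Q2: No.** The frequency $\psi_n=0.92$ lies below $\tilde t_1$. It is rejected, because

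$$
g(0.92)=\left(\frac{31}{34}\right)^{100}\sum_{j=0}^3\binom{100}{j}\left(\frac3{31}\right)^j\approx0.0198.
$$

Thus neither direction of (3) holds for the printed interval. The existence statement of [1] is nevertheless true, by Theorem 3.1. Their algorithm is unaffected, since it thresholds $\mathscr M_s$ directly.

## 6 Conclusion and Limitations

The rejection theorem for ExCeeD follows from inequality (5), its integral, and the symmetry between successes and failures. The proof needs no external tail bound and no analysis of quadratic branches. It gives an equivalence for all $T\ge1$, with explicit bounds on the endpoints.

**Limitations.** The exact endpoints are defined through $g^{-1}$, and (4) only encloses them. As in [1], the width of the enclosure does not depend on $\gamma$, so it is loose when anomalies are rare. Theorem 3.3 also assumes independent, identically distributed scores, which can fail when a detector scores its own training data. Theorem 3.1 makes no such assumption.

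## References

[1] L. Perini and J. Davis. Unsupervised anomaly detection with rejection. *NeurIPS*, 2023. arXiv:2305.13189.

[2] L. Perini, V. Vercruyssen and J. Davis. Quantifying the confidence of anomaly detectors in their example-wise predictions. *ECML PKDD*, 227–243, 2020.

[3] P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability*, 18:1269–1283, 1990.

[4] M. Okamoto. Some inequalities relating to the partial sum of binomial probabilities. *Annals of the Institute of Statistical Mathematics*, 10:29–35, 1959.

[5] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

[6] X. Chen. A likelihood ratio approach for probabilistic inequalities. arXiv:1308.4123, 2013.

[7] W. Mulzer. Five proofs of Chernoff's bound with applications. arXiv:1801.03365, 2018.

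[8] A. Henzi and L. Dümbgen. Various new inequalities for beta distributions. arXiv:2202.06718, 2022.

[9] L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 30:307–358, 2007.

## Supplement

### A Theoretical Results

For the exact rejection interval, P3 says that the two ranks next to the decision threshold really are rejected. This requires a lower bound on binomial tails, which [1] does not provide.

**Theorem A.1.** *For every $n\ge1$ and $0\le k\le n-1$,*

$$
e^{-2}<g\!\left(\frac kn\right)<g\!\left(\frac{k+1}n\right)<1-e^{-2}.
$$

*Proof.* Let $V$ be the $(k+1)$-th smallest of $n$ independent uniform variables on $[0,1]$. It has distribution function $G$, density $G'(p)=(k+1)b_{k+1}(p)/p$, and mean $\mu=\frac{k+1}{n+1}$. The ratio

$$
\frac{G(p)}{G'(p)}=\frac{p}{(k+1)\binom n{k+1}}\sum_{i=k+1}^n\binom ni\left(\frac p{1-p}\right)^{i-k-1}
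$$

increases on $(0,1)$, so $\ln G$ is concave. Since $G(V)$ is uniform, Jensen's inequality gives

$$
\ln G(\mu)\ge\mathbb E[\ln G(V)]=\int_0^1\ln u\,du=-1.
$$

Next, $G(p)/p^n=\sum_{i>k}\binom ni\left(\frac{1-p}p\right)^{n-i}$ is nonincreasing, and $p_{k/n}=\frac{n+1}{n+2}\,\mu$. Therefore

$$
g\!\left(\frac kn\right)\ge\left(\frac{n+1}{n+2}\right)^nG(\mu)>e^{-2}.
$$

The middle inequality holds because $g$ is strictly increasing. For the last one, write $g_k$ to show the dependence on $k$. The symmetry $b_i(p)=b_{n-i}(1-p)$ gives $1-g_k(t)=g_{n-1-k}(1-t)$. Hence, by the first inequality,

$$
1-g_k\!\left(\frac{k+1}n\right)=g_{n-1-k}\!\left(\frac{n-1-k}n\right)>e^{-2}.\qquad\square
$$

The constant is optimal. For $k=n-1$ we have $g(k/n)=\left(\frac n{n+2}\right)^n\to e^{-2}$, so no $T<2$ gives P3 for all $n$ and $\gamma$.
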